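# Minimax Detection of the Rule Combining Unknown Independent Network Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mechanisms acting on the same vertices may add their edge probabilities, or they may overlap, so that a dyad proposed by both is recorded once. We determine when one graph decides between these rules if neither mechanism is known. The mechanisms are kernels on independent latent attributes, with edge probabilities at most $p\le1/4$ and expected degrees at most $d$, where $\log^5 n\le d=o(n)$. The only structural requirement is that each has centred four-cycle density within a constant factor of the largest these scales allow. No rank, smoothness, geometry or spectral separation is assumed. Given the scales and that constant, the additive and noisy-OR rules can be told apart if and only if $d^2p\to\infty$. An observer who knows both kernels and all attributes has the same threshold. For diffuse, many-block and geometric mechanisms, $d^2p$ is the order of the number of triangles per vertex. The known threshold $d\gg n^{1/3}$ is the diffuse case, and under constant clustering polylogarithmic degree suffices. For $d\le\sqrt n$ the smallest detectable interaction is of order $(d^2p)^{-1/2}$. The procedure runs in polynomial time when $p=O(d/n)$ and uses exhaustive search otherwise.

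## 1 Introduction

A tie in a social network can have more than one cause. Two people may be neighbours, colleagues, or both, and the graph records the tie without its origin. The pairs exposed to both causes show how the causes combine. *Addition:* the two probabilities sum. *Overlap:* each cause acts on its own and the graph records the union. *Reinforcement:* together they produce more than their sum.

Papamichalis and Ruane (2026) made the choice among these rules a problem of inference from one graph. For mechanisms spread over a positive fraction of all dyads, they showed that addition and overlap can be separated exactly when the mean degree $d$ satisfies $d^3/n\to\infty$. Their test takes each mechanism as known, or as consistently estimable on its own by a low-rank fit. Since $d^3/n$ is small for large sparse networks, they concluded that such networks conceal their rule.

Two questions remain. The analyst sees only the combined graph, so can the rule be found when the mechanisms are unknown? Empirical networks are also clustered, with each mechanism concentrated on a small set of dyads. What is the threshold then? One theorem answers both.

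**The estimand.** Each vertex carries two independent latent attributes, and mechanism $k$ is a kernel $W_k$ on the $k$th. Edges appear with probability
$$P_\theta=W_1+W_2-\theta\,W_1\odot W_2,$$
where $\odot$ is the pointwise product. Thus $\theta=0$ is addition, $\theta=1$ is the noisy-OR, and $\theta<0$ is reinforcement. The target is $\theta$. The latent spaces, kernels and attributes are all nuisance parameters.

**When the rule is visible.** Let $p$ bound the edge probabilities of each mechanism and $d$ its expected degrees. The information about $\theta$ is of order
$$\mathcal T=d^2p .$$
For diffuse mechanisms $p\asymp d/n$, and $\mathcal T\asymp d^3/n$. For clustered mechanisms $p$ is the order of the clustering coefficient, and $\mathcal T$ can be larger by a factor as great as $n/d$. The contributions, under the assumptions of Section 2.2, are as follows.

- **Identification with unknown mechanisms (Theorem 1).** For $\log^5n\le d\le\sqrt n$ and $\mathcal T\ge1$, an estimator that knows only the scales and the four-cycle constant has error $O_P(\mathcal T^{-1/2}+|\theta|d^{-1/2})$. The kernels may have infinite rank and identical spectra. Each may itself be built from further mechanisms by any rule.

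- **The exact threshold (Proposition 1, Corollary 1).** In the same range, an interaction of size $\theta$ is detectable if and only if $\theta^2\mathcal T\to\infty$. The lower bound holds with all nuisance parameters revealed. Ignorance of the mechanisms therefore does not move the threshold.

**Scope.** The two mechanisms have independent attributes, comparable scales and bounded degree heterogeneity. The results are asymptotic. Outside the diffuse case they concern information, and the procedure is not computationally efficient.

**Relation to prior work.** The closest results are Theorems 7 and 8 of Papamichalis and Ruane (2026). They allow dependent attributes, but require diffuse layers that are known or separately estimable. We require independent attributes and remove both restrictions. Our lower bound adapts their divergence calculation, which is related to the equivalence criteria of Janson (2010). Vallès-Català et al. (2016) fit block layers to an aggregate graph. Abraham et al. (2015) recover latent metrics from a union of small-world graphs, with the rule given. Sawaya and Olhede (2026) test dependence between layers that are observed separately. We know of no earlier threshold for the rule when the layers are unknown and nonparametric.

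Several ingredients have classical sources. The final statistic is a network version of the test for non-additivity of Tukey (1949). Its second-order insensitivity to fitted inputs follows the principle of Chernozhukov et al. (2018). For diffuse mechanisms we use cumulants and deflation, as in independent component analysis (Comon, 1994; Delfosse and Loubaton, 1995).

Most of the work concerns clustered mechanisms. There the relevant spectral space can have dimension $n/d$, and when $p\asymp1$ the whole signal lies on about $d^2$ dyads. We use the fact that reweighting can preserve a block structure, as in Goyal et al. (2014). We also maximise a density against a power of size, a device from extremal graph theory (Erdős and Simonovits, 1970).

Section 2 defines the model, Section 3 gives the lower bound, Section 4 gives the estimator and the main theorem, and Section 5 concludes. Proofs are in the supplement.

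## 2 Network mechanisms and combination rules

### 2.1 Mechanisms and rules

**Definition 1 (Independent synthesis).** A mechanism is a symmetric measurable kernel $W_k$ on a probability space $(\Omega_k,\mu_k)$. The attributes $X_i=(X_{i1},X_{i2})$, $i\le n$, are independent with law $\mu=\mu_1\otimes\mu_2$. Given the attributes, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_\theta(X_i,X_j)$, where $\theta\in[-1,1]$. Only $A$ is observed.

Synthesis weights are absorbed into the kernels. Kernels act as integral operators, and powers such as $W^4$ denote composition. Norms and inner products of functions refer to $\mu$. We write $\widetilde W_k=\Pi W_k\Pi$, where $\Pi$ subtracts the mean of a function.

### 2.2 Setup and assumptions

The spaces, kernels and scales may depend on $n$.

**Assumption 1 (Scale).** For given $0<\rho\le p\le1/4$, both kernels satisfy $0\le W_k\le p$ and $\sup_x\int W_k(x,y)\,d\mu_k(y)\le\rho$.

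**Assumption 2 (Visible structure).** For a given constant $\kappa\in(0,1]$, both kernels satisfy $\operatorname{tr}\widetilde W_k^4\ge\kappa p\rho^3$.

**Assumption 3 (Density regime).** The degree scale $d=n\rho$ satisfies $\log^5n\le d\le\sqrt n$.

The trace in Assumption 2 is the centred four-cycle density. Assumption 1 gives $\|W_k\|_{\rm op}\le\rho$ and $\operatorname{tr}W_k^2\le p\rho$, so this density is always at most $p\rho^3$.

**Notation.** Put
$$r=p/\rho,\qquad m=n/r=d/p,\qquad w_k=W_k/\rho,\qquad w=P_\theta/\rho .$$
In a block model, $r$ is the order of the number of blocks and $m$ the order of their size. Constants $c,C>0$ depend only on $\kappa$. All stochastic orders are uniform over $\theta$ and over models satisfying the assumptions.

**Example 1 (Diffuse mechanisms).** Let $W_k$ be $\rho$ times a fixed bounded kernel, suitably normalised, so that $r=O(1)$. Assumption 2 holds unless that kernel has the form $f(x)+f(y)$. This covers non-constant block, dot-product and bounded Chung–Lu kernels not of that form, as well as kernels of infinite rank.

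**Example 2 (Clustered mechanisms).** Suppose $r\to\infty$ and $\operatorname{tr}W_k^3\ge cp\rho^2$, so that the clustering coefficient is of order $p$. Cauchy–Schwarz and interlacing give
$$\operatorname{tr}\widetilde W_k^4\ge\frac{(\operatorname{tr}W_k^3)^2}{\operatorname{tr}W_k^2}-2\rho^4\ge(c^2-2/r)\,p\rho^3 .$$
This covers a growing number of equal blocks with within-block probability of order $p$. It also covers geometric kernels on a torus of fixed dimension, including the small-world ring with random positions. Uniform long-range edges of comparable total degree may be included.

**Remark 1 (Triangles per vertex).** The expected number of triangles at a vertex is $\binom{n-1}{2}\operatorname{tr}P_\theta^3\le C\mathcal T$. In Example 2 the reverse bound follows from $P_\theta\ge W_1$. In Example 1 it follows from $P_\theta\ge(W_1+W_2)/2$ by counting triangles with two edges from the first mechanism and one from the second.

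**Remark 2 (More mechanisms).** The operation $a+b-\theta ab$ is associative. A fixed number $K$ of independent mechanisms therefore reduces to two, by merging mechanisms $2,\dots,K$. The merged kernel has scales $C_Kp$ and $C_K\rho$, and its compression to mean-zero functions of the second attribute is $(1+O(\rho))\widetilde W_2$. Provided $C_Kp\le1/4$, the results apply when all $K$ mechanisms satisfy Assumption 1 and any two satisfy Assumption 2.

## 3 What one graph cannot reveal

**Proposition 1 (Known-mechanism benchmark).** *Fix kernels satisfying Assumption 1, and let $\mathbb P_\theta$ be the joint law of the attributes and the graph. Then*
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le2(\theta-\theta')^2\,\mathcal T .$$
*Every test between the two laws has error probabilities summing to at least $\frac12\exp\{-2(\theta-\theta')^2\mathcal T\}$.*

*Proof.* See Appendix A. ∎

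In particular, no pair of mechanisms satisfying Assumption 1 permits a consistent test at bounded degree.

**Remark 3 (Why hypotheses are needed).** Without independence the rule is not identified, since $P_\theta$ is the sum of $W_1$ and $W_2\odot(1-\theta W_1)$. It is also not identified when one mechanism has no structure. If $W_2\equiv\rho$, then $P_\theta=(1-\theta\rho)W_1+W_2$ for every $\theta$.

## 4 Estimation and operator identification

### 4.1 The main result: the rule without the mechanisms

**Theorem 1 (Identification with unknown mechanisms).** *Let Assumptions 1–3 hold and let $\mathcal T\ge1$. There is an estimator $\hat\theta$, computed from the graph and $(\rho,p,\kappa)$, such that*
$$\hat\theta-\theta=O_P\big(\mathcal T^{-1/2}+|\theta|\,d^{-1/2}\big).$$

**Corollary 1 (The detection boundary).** *Consider the class of models satisfying Assumptions 1 and 2, assumed non-empty.*

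*(a) Under Assumption 3, for $0<\theta_n\le1$, there is a uniformly consistent test of $\theta=0$ against $|\theta|\ge\theta_n$ if and only if $\theta_n^2\mathcal T\to\infty$. In that case the sign of $\theta$ is also recovered.*

*(b) If $\log^5n\le d=o(n)$, there is a uniformly consistent test of addition against the noisy-OR if and only if $\mathcal T\to\infty$.*

*Proof.* See Appendix A. ∎

For two block mechanisms with $q$ blocks each, the boundary in (b) is $d\gg(n/q)^{1/3}$. Under constant clustering, every degree in the stated range lies above it. When $dp=O(1)$ the second term in Theorem 1 is absorbed by the first, and $\mathcal T^{-1/2}$ is also the minimax estimation rate.

### 4.2 The estimator: a contrast of probes

If $u(x_1)$ and $v(x_2)$ have mean zero, independence gives
$$P_\theta(uv)=-\theta\,(W_1u)(W_2v).\tag{1}$$
Both main effects vanish, whatever the kernels are. We therefore need not estimate the mechanisms. It is enough to find vertex scores that each depend on one attribute.

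Reserve two test folds of $\lfloor n/4\rfloor$ vertices, and use the other vertices for training. A *score* of a test vertex is a function of its edges to the training vertices. The function is chosen from the training graph.

**Definition 2 (Probe system).** A probe system consists of at most $C$ disjoint index sets, called groups, each of size at most $Cr$, with two scores $\hat\phi_a,\hat\psi_a$ for each index $a$.

It has *accuracy* $\bar\delta$ if the groups can be coloured 1 and 2, with both colours used, so that the following holds. Each index of colour $k$ has a number $\delta_a\ge0$, mean-zero functions $\phi_a,\psi_a$ of $x_k$, and an envelope $\omega_a(x_k)$ such that, conditionally on the training data:

- **(P1)** $|\hat\phi_a|,|\hat\psi_a|,|\phi_a|,|\psi_a|\le\omega_a$, with $\|\omega_a\|_1\le C/r$ and $\sum_a\omega_a\le C$.
- **(P2)** Each group $\mathcal G$ of colour $k$ has $\Gamma_{\mathcal G}:=\sum_{a\in\mathcal G}\langle\phi_a,w_k\psi_a\rangle\ge c$.
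- **(P3)** $\sum_a\delta_a^2\le r\bar\delta^2$, and for $a,b$ of different colours,
$$\|\mathbb E(\hat\phi_a\mid X)-\phi_a\|_1\le\frac{\delta_a}{r},\qquad\|\mathbb E(\hat\phi_a\hat\phi_b\mid X)-\phi_a\phi_b\|_1\le\frac{\delta_a+\delta_b}{r^2}.$$
The same bounds hold for $\psi$.

Put $K_{\mathcal G}(i,j)=\sum_{a\in\mathcal G}\hat\phi_a(i)\hat\psi_a(j)$. For two groups define
$$\hat\theta_{\mathcal{GH}}=-\frac{\overline{AK_{\mathcal G}K_{\mathcal H}}}{\overline{AK_{\mathcal G}}\;\overline{AK_{\mathcal H}}},$$
where a bar averages over $i$ in the first test fold and $j$ in the second.

The colours are not known. Among all divisions of the groups into two non-empty classes, choose one that minimises the range of $\hat\theta_{\mathcal{GH}}$ over the pairs it separates. Let $\hat\theta$ be the value at any such pair.

**Proposition 2 (The contrast).** *Under the conditions of Theorem 1, a probe system with $\bar\delta^2=O_P(\sqrt p/d)$ gives the error bound of Theorem 1.*

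*Proof.* See Appendix A. ∎

By (1), errors in the scores enter the main effects only at second order. A nonlinear score based on $d$ edges has bias of order $1/d$, which contributes $1/(d^2p)=1/\mathcal T$ to $\hat\theta$. This bias becomes negligible exactly where the rule becomes visible.

### 4.3 Constructing the probes

**Proposition 3 (Diffuse scales).** *Under the conditions of Theorem 1, if $r\le r_0$ for a constant $r_0$, one can compute in polynomial time a probe system with $\bar\delta=O_P(1/d)$. Constants may depend on $r_0$.*

*Proof.* See Appendix B. ∎

**Proposition 4 (Local scales).** *There is $r_0=r_0(\kappa)$ such that, under the conditions of Theorem 1 and for $r>r_0$, one can compute a probe system with $\bar\delta^2=O_P(\sqrt p/d)$. Definition 2 holds after a modification of the scores that, with probability tending to one, affects no test vertex.*

*Proof.* See Appendix C. ∎

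The local construction has three stages. First, an extremal search finds order $r$ vertex sets, each concentrated in one mechanism up to a small error. Second, a power iteration reduces that error to the required order without enlarging the sets. Third, the resulting cells are sorted into groups of one colour. This stage uses the degree bound: a vertex belongs to boundedly many cells, so cells of one mechanism must show negative dependence, while cells of different mechanisms are independent.

## 5 Discussion

Within the class studied here, one number decides whether a graph reveals its rule, and it is the same number whether or not the mechanisms are known. The criterion $d^3/n$ can understate it greatly. For the collaboration network ca-GrQc, Papamichalis and Ruane (2026) report mean degree $6.5$, clustering $0.63$ and $d^3/n=0.065$. Squared degree times clustering is about $27$. This comparison only illustrates the two scales, since that network lies outside our assumptions.

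**Limitations.** (i) Shared degree effects and heavy tails are excluded. (ii) The two mechanisms must have comparable scales, which the estimator is given. (iii) Degrees growing more slowly than $\log^5n$ are not covered by the upper bound. (iv) The local construction contains two exhaustive searches. (v) We prove rates and consistency, and do not obtain a limit distribution.

**Future work.** The main open questions are whether the threshold is attainable in polynomial time over the whole class, and how much dependence between attributes it tolerates.

---

# Supplementary Material

Assumption 3 gives $\rho\le n^{-1/2}\le1/d$ and $\mathcal T\le n$. Also $d\le m\le n$. We use these inequalities without comment, and write $P$ for $P_\theta$.

## A Proofs of the main results

### A.1 Proof of Proposition 1

We have $\max(W_1,W_2)\le P_{\theta'}\le9/16$. Given the attributes, the divergence on one dyad is at most
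$$\frac{(P_\theta-P_{\theta'})^2}{P_{\theta'}(1-P_{\theta'})}\le\frac{16}{7}(\theta-\theta')^2\,p\;W_1\odot W_2 .$$
By independence, $W_1\odot W_2$ has mean at most $\rho^2$. Summing over dyads gives the first claim. The second follows because the errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). ∎

### A.2 Proof of Proposition 2

Condition on the training data. Let $\mathcal G$ and $\mathcal H$ have colours 1 and 2, and let $N$ be the size of a test fold. Write $Z_i$ for the attribute and scores of vertex $i$. For each array $Y_{ij}$ below, entries sharing no vertex are independent, and entries sharing one vertex are independent given its $Z$. Hence
$$\operatorname{Var}\overline Y\le\frac{\mathbb EY_{ij}^2}{N^2}+\frac{\mathbb E\{\mathbb E(Y_{ij}\mid Z_i)^2\}+\mathbb E\{\mathbb E(Y_{ij}\mid Z_j)^2\}}{N}.\tag{S1}$$

*Step 1: mean of the numerator.* Let $Y=AK_{\mathcal G}K_{\mathcal H}$. By (P3),
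$$\mathbb E\overline Y=\sum_{a\in\mathcal G,\,b\in\mathcal H}\big\langle\phi_a\phi_b+e_{ab},\,P(\psi_a\psi_b+e'_{ab})\big\rangle,$$
where $\|e_{ab}\|_1,\|e'_{ab}\|_1\le(\delta_a+\delta_b)/r^2$. By (1), the terms without an error sum to $-\theta\rho^2\Gamma_{\mathcal G}\Gamma_{\mathcal H}$. By (1) and (P1),
$$\|P(\phi_a\phi_b)\|_\infty+\|P(\psi_a\psi_b)\|_\infty\le C|\theta|p^2/r^2=C|\theta|\rho^2 .$$
So the terms with one error sum to $O(|\theta|\rho^2\bar\delta)$. Since $P\le3p$, the terms with two errors sum to $O(p\bar\delta^2/r^2)=O(\rho^2\bar\delta^2/p)$.

*Step 2: variance of the numerator.* We have $|K_{\mathcal G}(i,j)|\le\sum_{a\in\mathcal G}\omega_a(X_i)\omega_a(X_j)$. This envelope is bounded, has mean $O(1/r)$, and is independent of the envelope for $\mathcal H$. Thus $\mathbb EY_{ij}^2\le Cp/r^2$. Also
$$|\mathbb E(Y_{ij}\mid Z_i)|\le C\rho^2+\frac{Cp}{r^2}\sum_a\omega_a(X_i)\delta_a .$$
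By Cauchy–Schwarz the last sum has second moment $O(\bar\delta^2)$. The same holds for $Z_j$, so (S1) gives
$$\rho^{-4}\operatorname{Var}\overline Y\le C\Big(\frac1{\mathcal T}+\frac1n+\frac{\bar\delta^2}{np^2}\Big)=O_P(1/\mathcal T).$$
The last step uses $d\le n\sqrt p$.

*Step 3: the denominators.* We have
$$\langle\phi_a,P\psi_a\rangle=\rho\,\langle\phi_a,w_1\psi_a\rangle\Big(1-\theta\iint W_2\Big).$$
By (P3), $\overline{AK_{\mathcal G}}$ has mean $\rho\{\Gamma_{\mathcal G}+O(\rho+\bar\delta)\}$, where $c\le\Gamma_{\mathcal G}\le C$. Its entries have second moment $O(\rho)$ and conditional means $O(\rho)$. By (S1) its variance is $O(\rho^2/n)$.

Now $\bar\delta^2/p=O_P(\mathcal T^{-1/2})$ and $\bar\delta=O_P(d^{-1/2})$. Hence $\hat\theta_{\mathcal{GH}}$ satisfies the bound of Theorem 1. There are boundedly many pairs of different colours, so their largest error $\Delta$ satisfies it too.

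*Step 4: unknown colours.* The true division has range at most $2\Delta$, and so does the chosen one. Any two divisions $(V,V^c)$ and $(V',V'^c)$ separate a common pair. Indeed, either $V\cap V'$ and $V^c\cap V'^c$ are both non-empty, or $V\cap V'^c$ and $V^c\cap V'$ are. Therefore $|\hat\theta-\theta|\le3\Delta$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Use Proposition 4 when $r>r_0$ and Proposition 3 otherwise. In the second case $d^{-2}\le\sqrt p/d$, because $\mathcal T\ge1$. Proposition 2 gives the theorem.

Necessity in the corollary is Proposition 1. For sufficiency in (a), reject when $|\hat\theta|>\theta_n/2$. For (b), apply (a) to the subgraph on $n'=\min(n,\lfloor\rho^{-2}\rfloor)$ vertices. When $n'<n$, its degree scale is asymptotic to $1/\rho$ and satisfies Assumption 3 for $n'$. Its value of $\mathcal T$ is then at least $1/(2\rho)\to\infty$. ∎

## B Proof of Proposition 3

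Here the kernels $w_k$ are bounded. Put $\tilde w=\tilde w_1+\tilde w_2$. The summands act on orthogonal spaces, namely the mean-zero functions of $x_1$ and of $x_2$. Moreover $\|\tilde w_k\|_{\rm op}^2\ge\operatorname{tr}\tilde w_k^4/\operatorname{tr}w_k^2\ge\kappa$.

*Step 1: a spectral space.* Take a training fold $I$ of size $N\asymp n$. Give $\mathbb R^I$ the inner product $N^{-1}\sum u_iv_i$, and let $J$ be its centring projection. Define
$$\mathbf M=\frac{JA_{II}J}{N\rho},\qquad\mathbf E=\frac{J\{A_{II}-\mathbb E(A_{II}\mid X)\}J}{N\rho},\qquad\mathbf W_{ij}=\frac{\tilde w(X_i,X_j)}N .$$
The projection removes the terms of $w$ that depend on one endpoint, and $\|\mathbf W\mathbf 1\|=O_P(n^{-1/2})$. The interaction and the diagonal contribute $O(\rho+1/n)$. Hence $\|\mathbf M-\mathbf W-\mathbf E\|_{\rm op}=O_P(1/d)$.

Theorem 5.2 of Lei and Rinaldo (2015) states that an adjacency matrix of order $N$, with independent edges of probability at most $D/N$ and $D\ge\log N$, is within $C\sqrt D$ of its mean in operator norm with probability at least $1-1/N$. Thus $\|\mathbf E\|_{\rm op}=O_P(d^{-1/2})$.

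As in Rosasco et al. (2010), introduce the sampling operator $Su=N^{-1}\sum_iu_i\tilde w(\cdot,X_i)$. The operators
$$S^*S-\mathbf W^2,\qquad SS^*-\tilde w^2,\qquad S\mathbf W-\tilde wS,\qquad S\mathbf E\mathbf W$$
have Hilbert–Schmidt norm $O_P(n^{-1/2})$. For the first three, each kernel value is a centred average of $N$ bounded independent terms, up to $O(1/N)$. For the last, each kernel value has conditional mean zero and variance $O(1/(N^2\rho))$.

By Weyl's inequality, the singular values of $\mathbf M$ and $\tilde w$ agree up to $o_P(1)$. Boundedly many exceed $\kappa/8$. So we can choose $t\in[\kappa/4,\kappa/2]$ at distance at least $c$ from all singular values of $\mathbf M$.

Let $E$ be spanned by the eigenfunctions of $\tilde w$ with eigenvalues exceeding $t$ in modulus. Then $E=E_1\oplus E_2$, where $E_k\ne\{0\}$ consists of mean-zero functions of $x_k$. Its dimension is bounded, and equals the number of orthonormal eigenpairs $(\lambda_a,u_a)$ of $\mathbf M$ with $|\lambda_a|>t$. Unit vectors of $E$ are uniformly bounded functions, since $\tilde w$ is a bounded kernel.

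Put $z_a=Su_a/\lambda_a$. Substituting $u_a=\mathbf Mu_a/\lambda_a$ gives
$$S\mathbf Eu_a=\lambda_a^{-1}S\mathbf E(\mathbf W+\mathbf E)u_a+O_P(1/d)=O_P(1/d).$$
Therefore $\|\tilde wz_a-\lambda_az_a\|_2=O_P(1/d)$. By the gap, $z_a$ is within $O_P(1/d)$ of its projection $\zeta_a$ on $E$. The Gram matrix of the $z_a$ tends to the identity, so the $\zeta_a$ form a well-conditioned basis of $E$.

*Step 2: scores.* For a vertex $i\notin I$ put $\hat z_a(i)=(N\rho\lambda_a)^{-1}\sum_{y\in I}A_{iy}u_a(y)$. Since $u_a\perp\mathbf 1$, its conditional mean is $z_a(X_i)+b_a+O(\rho)$ for a bounded constant $b_a$. This mean is bounded by some $C$, and the conditional variance is $O(1/d)$. Clip the scores at $C+1$. For each polynomial $\Phi$ of bounded degree and coefficients, a second-order Taylor bound gives
$$\|\mathbb E\{\Phi(\hat z)\mid X\}-\Phi(\zeta+b)\|_1=O_P(1/d).\tag{S2}$$
A second training fold thus estimates moments of any fixed order within $O_P(1/d)$. Centre and whiten the scores with these estimates. They then satisfy (S2) for an orthonormal basis of $E$, with $b=0$. The $\lambda_a$ give the matrix of $\tilde w$ in that basis to the same accuracy.

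*Step 3: directions of one colour.* For $v\in E$ put $\Psi(v)=\sum_{j=3}^q\operatorname{cum}_j(v(X))^2$. Unit vectors have mean zero, variance one and modulus at most some $C$. Choose $q$ even with $(q-1)!!\ge2C^q$. The $q$th moment is continuous in the cumulants of orders $3,\dots,q$, and equals $(q-1)!!$ when they vanish. Hence $\Psi\ge c$ on the unit sphere.

Maximise the empirical version of $\Psi$ on the sphere, then on the orthogonal complement of the maximiser, and so on. We claim that each maximiser is within $O_P(1/d)$ of $E_1\cup E_2$.

Suppose the current subspace is within $O_P(1/d)$ of $V_1\oplus V_2$, where $V_k\subset E_k$. After an isometry that close to the identity, we are maximising on the sphere of $V_1\oplus V_2$ a polynomial $\hat\Psi$ whose coefficients are within $O_P(1/d)$ of those of $\Psi$. Cumulants add over independent variables, so a unit vector $v=v_1+v_2$ satisfies
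$$\Psi(v)^{1/2}\le\big(\|v_1\|_2^3+\|v_2\|_2^3\big)\max\Psi^{1/2}.$$
At the maximiser one component, say $v_2$, is therefore $o_P(1)$. The Lagrange condition is $\nabla\hat\Psi(v)=\lambda v$, and Euler's identity gives $\lambda\ge6\Psi(v)-o_P(1)\ge c$. The $V_2$ component of $\nabla\Psi(v)$ is $O(\|v_2\|_2^2)$. Thus
$$c\|v_2\|_2\le C\|v_2\|_2^2+O_P(1/d),$$
which gives $\|v_2\|_2=O_P(1/d)$. Removing the direction $v_1$ from $V_1$ continues the induction.

We obtain approximations to an orthonormal basis $(\phi_a)$ of $E$ contained in $E_1\cup E_2$. Both colours occur. Put $\psi_a=\tilde w\phi_a$, take the corresponding linear combinations of scores, and let each index be its own group. Then (P1) holds with constant envelopes, and (P3) follows from (S2). Finally $\langle\phi_a,w_k\psi_a\rangle=\|\psi_a\|_2^2\ge t^2$, which is (P2).

The maximisations are in bounded dimension. Solving them within $n^{-2}$ on a grid takes polynomial time and perturbs the Lagrange condition by $O(1/n)$. ∎

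## C Proof of Proposition 4

### C.1 Conventions

Put $\ell=\log n$ and $\epsilon=\ell^2/\sqrt m$. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. In this appendix $o(1)$ denotes a quantity tending to zero uniformly as $\min(n,r)\to\infty$. Such quantities are only compared with constants, so the argument holds for all $r$ above some $r_0(\kappa)$. Error terms in identities between functions are uniform in $x$.

We may assume $|\Omega_k|\le n^9$. To see this, draw $n^9$ independent points from $\mu_k$ and sample the attributes uniformly from them. The law of the graph changes by $O(n^{-7})$ in total variation. Since $w_k\le r\le n$, the inequalities of Hoeffding and Chebyshev show that, with probability tending to one, the empirical spaces satisfy
$$0\le w_k\le r,\qquad\int w_k(x,\cdot)\le2,\qquad\operatorname{tr}w_k^4\ge\kappa r/2 .$$
These are the only properties used below. Union bounds over $x$ are now available.

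The training vertices are divided into boundedly many *large* folds, of size proportional to $n$, and $O(\ell)$ *small* folds, of size $\lfloor n/\ell^2\rfloor$. The proportion in a large fold affects only error terms. Each step uses fresh folds and is analysed conditionally on the earlier ones.

A *query* on a fold $J$, with observed weights $u_y$, is the function
$$f(x)=|J|^{-1}\sum_{y\in J}u_y\,w(x,X_y).$$
Replacing $w$ by $w_k$ gives its $k$th *component*. Its *reading* at a vertex of a later fold is $\hat f(i)=(|J|\rho)^{-1}\sum_yu_yA_{iy}$, which is conditionally unbiased for $f(X_i)$. By Chernoff's inequality, w.o.p. for all $x$,
$$\frac1{|J|}\sum_yw_k(x,X_y)\le C,\qquad\frac1{|J|}\sum_yw_1(x,X_y)\,w_2(x,X_y)\le C+\frac{\ell^2r^2}{|J|}.\tag{S3}$$
For bounded weights, (S3) and Bernstein's inequality give three facts.

- **(Q1)** A query differs from the sum of its components by $O(\epsilon)$, and by $O(\rho+\ell^2/m)$ on a large fold.
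- **(Q2)** Given $X_i$, a reading has variance $O(1/(|J|\rho))$ and is within $o(1)$ of its mean w.o.p. We clip readings of bounded queries at a large constant, which changes their means by $n^{-\omega(1)}$.
- **(Q3)** To *average* a bounded score $\xi$ is to form the query with weights $\xi_y-\bar\xi$ on a fresh fold. W.o.p. its $k$th component is $w_k\{\mathbb E(\xi\mid x_k)-\mathbb E\xi\}+O(\epsilon)$.

We also use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Let $v_1,\dots,v_N$ be independent copies of a vector $v$ in a Hilbert space of dimension $D$, with $\|v\|^2\le R$ and $\|\mathbb E\,v\otimes v\|_{\rm op}\le C$. Then for $0<s\le1$,
$$\Pr\Big(\Big\|\frac1N\sum_iv_i\otimes v_i-\mathbb E\,v\otimes v\Big\|_{\rm op}\ge s\Big)\le2De^{-cNs^2/R}.\tag{S4}$$

### C.2 Extremal sets and seeds

**Lemma S1 (Extremal sets do not split).** *Let $\nu$ be an additive mass and $D$ a set function, and fix constants with $C_0\sqrt\alpha\le c_0$. Suppose $U$ maximises $D/\nu^{3/2}$ among the sets of mass at least $\alpha$ in a class closed under taking subsets, with value at least $c_0$. Suppose also that $D(V)\le C_0\nu(V)^2+o(1)$ for $V\subset U$. If $U=U_1\sqcup U_2$ and $D(U)\le D(U_1)+D(U_2)+o(1)$, then one part has mass $o(1)$.*

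*Proof.* Let $\lambda\ge c_0$ be the maximum. Every $V\subset U$ has $D(V)\le\lambda\nu(V)^{3/2}+o(1)$, by maximality if $\nu(V)\ge\alpha$ and by the quadratic bound otherwise. If the parts have masses $s\ge t$, it follows that $(s+t)^{3/2}-s^{3/2}-t^{3/2}\le o(1)$. The left side is at least $t\sqrt s/2$, and $s\ge\alpha/2$. ∎

Fix a large fold $I$ of size $N$. For $U\subset I$ define its mass $|U|_*=r|U|/N$. Let $g^U$ be the query with weights $1_U$, let $g_k^U$ be its components, and put $e_k(U)=r\|g_k^U\|_2^2$. By (S3),
$$0\le g_k^U\le\min(C,|U|_*),\qquad r\!\int g_k^U\le2|U|_*,\qquad e_k(U)\le2|U|_*^2 .\tag{S5}$$

**Lemma S2 (Seeds).** *There are constants $c_1,M$ with the following property. For each sufficiently small constant $\tau>0$ one can compute sets $U_a\subset I$ that w.o.p. have colours $k=k(a)$ satisfying:*

*(a) $|U_a|_*\le M$, $\ \|g_{3-k}^{U_a}\|_\infty=o(1)$, and $r\|w_kg_k^{U_a}\|_2^2\ge c_1$.*

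*(b) The sets $S_a=\{x:\sum_{j=1}^4w_k^jg_k^{U_a}(x_k)\ge\tau\}$ have measure $\asymp1/r$, and no point lies in more than $L$ of them.*

*(c) Each colour has $\asymp r$ seeds.*

*The constant $L$ and the implied constants in (b) and (c) depend on $\tau$.*

*Proof. Step 1: an observable energy.* Let $\hat e(U)$ be $r$ times the mean squared reading of $g^U$ on another large fold. Apply (S4) to $v=(A_{iy}/\rho)_{y\in I}$, with the normalised inner product on $\mathbb R^I$. Here $\|v\|^2\le C/\rho$ outside a negligible event, and the covariance bound follows from (S3) by Schur's test. Uniformly in $U$,
$$\hat e(U)=r\|g^U\|_2^2+o(1)|U|_*\le C|U|_* .$$
The interaction part of $g^U$ is $o(1)$ and is dominated by $g_1^U$. Also $\langle g_1^U,g_2^U\rangle=\int g_1^U\int g_2^U$. So for sets of bounded mass,
$$\hat e(U)=e_1(U)+e_2(U)+o(1).\tag{S6}$$

*Step 2: every set splits by colour.* Let $|U|_*\le M$, for any constant $M$, and put $\zeta=(1/r+\ell^2/m)^{1/3}$. While the unassigned part $V$ of $U$ has $g_k^V(x)\ge\zeta$ for some $k$ and $x$, assign to $U_k$ those $y\in V$ with $w_k(x,X_y)\ge\zeta r/(2M)$.

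Each such piece has mass at least $\zeta/2$, so there are at most $2M/\zeta$ pieces. By the second bound in (S3), each contributes $O(\zeta^2)$ to the component of the other colour. Put the remainder in $U_1$. Then $g_2^{U_1}$ and $g_1^{U_2}$ are uniformly $O(\zeta)=o(1)$. With (S5) and (S6), this gives
$$\hat e(U)=\hat e(U_1)+\hat e(U_2)+o(1).$$

*Step 3: each mechanism supplies candidates.* For $z\in\Omega_k$ put $u_z=w_k(z,\cdot)/r\in[0,1]$. The quantity $r\|w_ku_z\|_2^2$ is bounded, and its mean over $z$ is $\operatorname{tr}w_k^4/r\ge\kappa/2$. It therefore exceeds $\kappa/4$ on a set of measure at least $c$. Call such $z$ good.

The part of $u_z$ below a level $b$ has squared norm at most $2b/r$. For a small constant $b$, good points thus satisfy $r\|w_k1\{u_z\ge b\}\|_2^2\ge\kappa/8$.

Let $U^z=\{y\in I:u_z(X_y)\ge b\}$, which has mass at most $C/b$. W.o.p. $g_k^{U^z}=w_k1\{u_z\ge b\}+o(1)$, and both functions have integral $O(1/r)$. Hence $e_k(U^z)\ge\kappa/9$ for good $z$. By (S5) and (S6) we can fix $c_0$ and $\alpha$, with $4\sqrt\alpha\le c_0$, such that all these sets satisfy $|U^z|_*\ge\alpha$ and $\hat e(U^z)\ge c_0|U^z|_*^{3/2}$.

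*Step 4: extraction.* Let $\eta<\alpha$ be a constant chosen below. Call $U$ admissible if $|U\cap U_a|_*\le\eta$ for all earlier seeds. The next seed maximises $\hat e(U)/|U|_*^{3/2}$ among admissible sets of mass at least $\alpha$. Stop when no such set reaches $c_0$.

Since $\hat e(U)\le C|U|_*$, every seed has mass at most $M=(C/c_0)^2$. Step 2 and Lemma S1 give it a colour $k$ with $\|g_{3-k}^U\|_\infty=o(1)$, and then $e_k(U)\ge c$. By Cauchy–Schwarz,
$$c\le e_k(U)=\frac rN\sum_{y\in U}w_kg_k^U(X_y)\le\Big(\frac{Mr}N\sum_{y\in I}\{w_kg_k^U(X_y)\}^2\Big)^{1/2}.$$
Apply (S4) to $v=w_k(\cdot,X_y)\in L^2(\mu_k)$. It shows that the expression in large brackets is $Mr\|w_kg_k^U\|_2^2+o(1)$, uniformly in $U$. This proves (a), with constants independent of $\eta$.

*Step 5: overlap.* Markov's inequality gives $\mu(S_a)\le C/(\tau r)$. For small $\tau$, (a) and (S5) give $\mu(S_a)\ge c/r$.

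For fixed $k$ and $x$, the set function $\nu(U)=\sum_{j=1}^4w_k^jg_k^U(x)$ is additive and at most $C_1\min(1,|U|_*)$. Suppose $L_0=\lceil2C_1/\tau\rceil$ seeds have $\nu(U_a)\ge\tau$. Bonferroni's inequality gives $C_1\ge L_0\tau-L_0^2C_1\eta/2$, which is false if $\eta\le L_0^{-2}$. Fix such an $\eta$. This proves (b) with $L=2L_0$, and shows that there are $O(r)$ seeds.

*Step 6: both colours are represented.* Suppose colour $k$ ends with fewer than $c'r$ seeds, and let $V$ be their union. A seed of the other colour has $|U^z\cap U_a|_*\le g_k^{U_a}(z)/b=o(1)$ for every $z\in\Omega_k$. Moreover,
$$\int|U^z\cap V|_*\,d\mu_k(z)\le\frac{2|V|}{bN}\le\frac{2c'M}b .$$
For small $c'$, some good $z$ has $|U^z\cap V|_*\le\eta$. Then $U^z$ is admissible, contradicting the stopping rule. ∎

### C.3 Purification

Put $\delta=d^{-1}+\ell^2(n^{-1/2}+m^{-1})$.

**Lemma S3 (Cells).** *For a suitable $\tau$, one can compute scores $\xi_a,\xi'_a\in[0,1]$ for each seed with the following property. W.o.p. there are $[0,1]$-valued functions $H_a,H'_a$ of $x_{k(a)}$, vanishing off $S_a$, such that:*

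*(a) $r\langle H_a,w_{k(a)}H'_a\rangle\ge c$.*

*(b) Given $X=x$, w.o.p. $\xi_a=H_a(x)+o(1)$, and $\xi_a=0$ if $x\notin S_a$.*

*(c) $\mathbb E(\xi_a\mid X)=H_a+O(\delta)$ and $\mathbb E(\xi_a\xi_b\mid X)=H_aH_b+O(\delta)$.*

*Parts (b) and (c) also hold for the primed quantities.*

*Proof.* Take a seed $U$, say of colour 1, and write $g,g_1,g_2$ for its query and components. The construction does not use the colour.

*Step 1: two operators.* Put
$$G_1=g_1+\int g_2,\qquad G_2=g_2+\int g_1,\qquad B_kf=\tilde w_k^2(G_kf),\qquad\|f\|_G^2=r\int G_1f^2 .$$
As kernels, $|\tilde w_k^2|\le w_k^2+C\le Cr$. Also $0\le G_k\le C$ and $\int G_k\le C/r$, and $G_2=o(1)$. Hence
$$\begin{gathered}\|f\|_G\le C\|f\|_\infty,\qquad\|B_1f\|_\infty\le C\|f\|_G,\\ |B_1f|\le\|f\|_\infty\{w_1^2g_1+o(1)\},\qquad\|B_2f\|_\infty\le o(1)\|f\|_\infty .\end{gathered}\tag{S7}$$
The operator $B_1$ is symmetric for the inner product defining $\|\cdot\|_G$. By Cauchy–Schwarz, the ratio $\beta(f)=\|B_1f\|_G/\|f\|_G$ satisfies $\beta(B_1f)\ge\beta(f)$. By Lemma S2(a),
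$$\langle1,B_11\rangle_G=r\|\tilde w_1g_1\|_2^2\ge c_1-o(1).$$
So $\|1\|_G\asymp1$ and $\beta(1)\ge2\beta_0$ for a constant $\beta_0>0$.

*Step 2: the iteration.* A round starts from a function $f$ that is a query minus a known constant. Average the score $\hat g\hat f$, and then average the reading of the result. On a further fold, subtract the mean reading, and divide by the largest absolute centred reading $s$. The first round starts from $f=1$.

Let $f_k$ be the $k$th component of $f$, centred. By (Q1) and the subtraction of the mean, $f=f_1+f_2+O(\epsilon)$. The readings $\hat g$ and $\hat f$ use different folds, so their product has conditional mean $gf$. By independence of the attributes,
$$\mathbb E(gf\mid x_k)=G_kf_k+\text{constant}+O(\epsilon).$$
By (Q3), the new centred components are
$$f_k^+=\{B_kf_k+O(\epsilon)\}/s .\tag{S8}$$
This also holds in the first round, with $f_1=f_2=1$.

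Suppose inductively that $\beta(f_1)\ge\beta_0$, that $\|f_1\|_G\asymp1$, and that the components and weights are bounded. By (S7), both $\|B_1f_1\|_G$ and $\|B_1f_1\|_\infty$ are of order $\|f_1\|_G$. So $|B_1f_1|\ge c\|f_1\|_G$ on a set of measure at least $c/r$, which w.o.p. meets the fold. Hence $s\asymp\|f_1\|_G$ and
$$\|f_1^+\|_G\asymp\|f_1^+\|_\infty\asymp1 .$$
These constants depend only on $\beta_0$ and (S7), so they do not deteriorate between rounds, and the weights stay bounded. By (S8),
$$\beta(f_1^+)\ge\beta(f_1)-C\epsilon,\qquad\|f_2^+\|_\infty\le\tfrac14\|f_2\|_\infty+C\epsilon .$$

Run $\lceil\log m\rceil$ rounds, the last on large folds and the others on small folds. Since $\epsilon\log m\to0$, the induction persists. Let $f^{(1)}$ be the output and $F^{(1)}$ its first centred component. Then
$$f^{(1)}=F^{(1)}+O(\epsilon),\qquad\|B_1F^{(1)}\|_G\ge c,\qquad|F^{(1)}|\le Cw_1^2g_1+o(1).$$

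*Step 3: thresholding.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 0 on $[-\frac12,\frac12]$ and to 1 outside $(-1,1)$. For constants $t_1,t_2,t_3$ define
$$\xi^{(j)}=\chi(\hat f^{(j)}/t_j),\qquad H^{(j)}=\chi(F^{(j)}/t_j).$$
Here $f^{(j+1)}$ is the average of $\xi^{(j)}$ on a large fold, and $F^{(j+1)}$ is its first component. By induction, using (Q2) and (Q3),
$$H^{(j)}\le Cw_1^{j+1}g_1,\qquad F^{(j+1)}=w_1H^{(j)}+o(1),\tag{S9}$$
where $C$ depends on $t_1,\dots,t_j$. In particular $\int H^{(j)}\le C/r$.

Since $G_1|F^{(1)}|\le CH^{(1)}+t_1G_1$,
$$c\le\|B_1F^{(1)}\|_G\le C\sqrt r\,\|w_1H^{(1)}\|_2+Ct_1+o(1).$$
A small $t_1$ gives $r\|w_1H^{(1)}\|_2^2\ge c$.

Now suppose $u=w_1H^{(j)}$ has $r\int u^2\ge c$. The region $\{u<2t_{j+1}\}$ contributes $O(t_{j+1})$ to this quantity, and $H^{(j+1)}=1$ elsewhere. A small $t_{j+1}$ therefore gives $r\langle H^{(j+1)},w_1H^{(j)}\rangle\ge c$. By Cauchy–Schwarz, $r\|w_1H^{(j+1)}\|_2^2\ge c$.

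Take $(\xi_a,H_a)$ from level 2 and $(\xi'_a,H'_a)$ from level 3. This proves (a). No constant so far depends on $\tau$. By Step 2 and (S9), we can choose $\tau$ so that $|F^{(j)}|\le t_j/4$ off $S_a$ for all three levels. The second components are $o(1)$ by (Q3), so (Q2) gives (b), at level 1 as well.

*Step 4: the remaining contamination.* Readings from large folds have variance $O(1/d)$. If $f^{(j)}=F^{(j)}+O(\epsilon+1/d)$, as is true for $j=1$, Taylor's formula gives
$$\mathbb E(\xi^{(j)}\mid X)=H^{(j)}+O(\epsilon+1/d)\,1_{S_a}+n^{-\omega(1)}.$$
Integrating over $x_1$ gains a factor $1/r$, and $\epsilon/r\le\ell^2n^{-1/2}$. Hence $\mathbb E(\xi^{(j)}\mid x_2)=\int H^{(j)}+O(\delta)$.

The second component of $f^{(j+1)}$ is
$$\frac1{|J|}\sum_y\xi_y^{(j)}w_2(x,X_y)-\bar\xi^{(j)}\,\frac1{|J|}\sum_yw_2(x,X_y).$$
The score vanishes w.o.p. off $S_a$, a set determined by $x_1$. So the first average has variance $O(1/n)$ and summands $O(1/m)$, and is within $O(\delta)$ of its mean w.o.p. In the second term, $\bar\xi^{(j)}=\int H^{(j)}+O(\delta)$ with $\int H^{(j)}=O(1/r)$, and the remaining average is within $O(\epsilon)$ of its mean. Both terms therefore equal $\int H^{(j)}\int w_2(x,\cdot)+O(\delta)$.

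With (Q1), this gives $f^{(j+1)}=F^{(j+1)}+O(\delta)$ for $j=1,2$. A second-order Taylor bound, in one reading or in two, now gives (c). ∎

### C.4 Groups of one colour

From now on replace $\xi_a$ and $\xi'_a$ by their products with $1_{S_a}(X)$. W.o.p. this changes no observed score.

**Lemma S4 (Groups).** *One can compute boundedly many disjoint groups of seeds such that, w.o.p., each has at least $cr$ members, all of one colour, and both colours occur.*

*Proof. Step 1: a measure of negative dependence.* Given $X$, let $h_a$ be independent Bernoulli variables with means $H_a(X)$. The variables of colour 1 are independent of those of colour 2. Lemma S3 gives $\pi_a:=\mathbb Eh_a\asymp1/r$.

For a family $\mathcal F$ of seeds put $Z_{\mathcal F}=\sum_{a\in\mathcal F}h_a\le L$, and call $\pi(\mathcal F)=\mathbb EZ_{\mathcal F}$ its mass. Each colour has mass at least $2\pi_0$, for a constant $\pi_0>0$. Choose a constant $t$ with $t\pi_0-L\log(1+t)\ge1$, and define
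$$D(\mathcal F)=t\,\pi(\mathcal F)-\log\mathbb E(1+t)^{Z_{\mathcal F}} .$$
This function is additive over the two colours. It is at least 1 when $\pi(\mathcal F)\ge\pi_0$. Since $(1+t)^z\ge1+tz$ for integers $z\ge0$, it is at most $t^2\pi(\mathcal F)^2/2$.

Observable versions of the $h_a$ are Bernoulli variables with means $\xi_a$. By Lemma S3(b) they can be coupled with the $h_a$ so that, given $X$, all agree with probability $1-o(1)$. There are $2^{O(r)}$ families and $r/n\to0$. By Hoeffding's inequality, a large fold gives estimates $\hat\pi,\hat D$ that are uniformly within $o(1)$.

*Step 2: a family of nearly one colour.* Suppose the ungrouped seeds have $\hat\pi\ge\pi_0$. Maximise $\hat D/\hat\pi^{3/2}$ over their subfamilies with $\hat\pi\ge\alpha'$, for a small constant $\alpha'$. The maximum is at least $L^{-3/2}/2$. By Lemma S1, the maximiser $\mathcal F$ has a minority colour of mass $o(1)$. It also has $D(\mathcal F)\ge c_2$, for a constant $c_2>0$.

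*Step 3: removing the minority.*Ize $Z=Z_{\mathcal F}$, and define for $a\in\mathcal F$
$$R_a(s)=\frac{\mathbb E\{(1+s)^{Z-1}\mid h_a=1\}}{\mathbb E(1+s)^Z},\qquad\sigma_a=\int_0^t\{1-R_a(s)\}\,ds\le t .$$
Differentiating $\log\mathbb E(1+s)^Z$ shows that $\sum_{a\in\mathcal F}\pi_a\sigma_a=D(\mathcal F)$.

For a seed of the minority colour, the factor from the majority cancels in $R_a$ by independence. The remaining numerator is at least 1, and the remaining denominator is $1+o(1)$. Hence every minority seed has $\sigma_a\le o(1)$.

A fresh large fold estimates all the $\sigma_a$ within $o(1)$, since each conditioning event contains order $m$ vertices. Form a group from the seeds whose estimate exceeds $c_2/(2L)$. It contains no minority seed. Since $\pi(\mathcal F)\le L$, its mass is at least $c_2/(3t)$, so it has at least $cr$ members.

Repeat until the ungrouped seeds have $\hat\pi<\pi_0$, which takes boundedly many rounds. Each colour had mass at least $2\pi_0$, so each has supplied a group. ∎

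### C.5 Completion of the proof

Let $\bar\xi_a,\bar\xi'_a$ be the means of the scores on one more large fold. For each grouped seed put
$$\hat\phi_a=\xi_a-\bar\xi_a,\qquad\hat\psi_a=\xi'_a-\bar\xi'_a,\qquad\phi_a=H_a-\int H_a,\qquad\psi_a=H'_a-\int H'_a .$$
W.o.p. the sample means are $O(1/r)$. By Lemma S2, (P1) holds with $\omega_a=1_{S_a}+C/r$. Lemma S3(a) gives $\langle\phi_a,w_k\psi_a\rangle\ge c/r-C/r^2$, and Lemma S4 then gives (P2).

The errors in Lemma S3(c) vanish off $S_a$ and $S_a\cap S_b$ respectively. For seeds of different colours, $\mu(S_a\cap S_b)\le C/r^2$. Thus (P3) holds with
$$\delta_a=C\big(\delta+r|\bar\xi_a-\mathbb E\xi_a|+r|\bar\xi'_a-\mathbb E\xi'_a|\big).$$
Each sample mean has variance $O(1/(rn))$, so
$$\bar\delta^2=O_P\big(d^{-2}+\ell^4/n+1/m\big).$$
All three terms are $O(\sqrt p/d)$. For the first, use $\mathcal T\ge1$. For the second, use $\sqrt p/d\ge(nd)^{-1/2}\ge n^{-3/4}$. For the third, use $1/m=p/d$. This proves Proposition 4. ∎
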